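\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\util}{\mathrm{Util}}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\ba}{\bm{a}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Tangent Lines Are Enough: A Direct Proof That\\ the Isotonic Mechanism Is Truthful}
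\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An owner of several items ranks them, and Su's \textit{Isotonic Mechanism} replaces their noisy review scores with the nearest scores that respect her ranking. Su proved that honest ranking is optimal when the owner's utility is additive and convex and the noise is exchangeable. I give a short proof of this theorem from the definition of the mechanism. The proof takes the owner's marginal utilities after a false report and uses this one vector to perturb both the honest and the dishonest least-squares solutions. The noise cancels, and what remains is the rearrangement inequality. Neither majorization theory nor any algorithm or formula for isotonic regression is needed. The same argument gives strict optimality and covers rankings in block form.
\end{abstract}

\section{Introduction}
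\label{sec:introduction}

Review scores at large conferences are noisy, and an author of several submissions often knows which of them are the stronger ones. The Isotonic Mechanism of Su \cite{su2021} puts this knowledge to use. It asks the author for a ranking and fits the review scores by least squares subject to that ranking. The main theorem of \cite{su2021} says that an author with additive convex utility cannot gain in expectation by misreporting.

Su's proof first couples the noise under the two reports and then compares the outputs in three steps. A comparison of partial sums is decomposed into a chain of ``upward swaps.'' This chain is used to show that isotonic regression preserves the partial-sum order. The Hardy--Littlewood--P\'olya inequality finally converts the order into a comparison of utilities. The same order-preservation lemma is used in the expanded paper \cite{su2022} and is quoted in later work on exponential families \cite{yan2023} and best paper awards \cite{wen2026}. The quickest variant I know derives the lemma from the classical description of isotonic regression by least concave majorants \cite{bbbb,rwd}. That variant still rests on two theorems, namely this description and the Hardy--Littlewood--P\'olya inequality.

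In this paper, I keep the coupling and replace everything after it with one chain of inequalities, \eqref{eq:chain} below. The only fact needed about the output of the mechanism is that a small feasible move cannot bring it closer to the data. In particular, the proof never determines which scores are pooled or what values they receive, and it never compares the partial sums of the two outputs. It cites no result beyond the basic properties of a convex function of one variable.

The ingredients have a long history. The theorem and the coupling are due to Su \cite{su2021}. The two perturbations I use give standard optimality conditions for isotonic regression, familiar from the proof that it minimizes all Bregman losses at once \cite{barlowbrunk,bbbb,rwd}. A tangent-line bound followed by summation by parts is a textbook proof of the Hardy--Littlewood--P\'olya inequality \cite{fuchs,moa}. Robertson and Wright \cite{rw1982,rw1983} studied closely related orderings of vectors by their conformity to a trend, with applications to order-restricted tests. My contribution is to insert the optimality conditions between the tangent-line bound and the summation by parts. The summation by parts then acts on the true scores, where the required sign is evident, and the order-preservation lemma is no longer needed.

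\section{Methodology}
\label{sec:method}

I use the model of \cite{su2021}. There are $n$ items with true scores $\bR \in \R^n$, and the reviewers return $\by = \bR + \bz$ for a random noise vector $\bz$. Without seeing $\by$, the owner reports a permutation $\pi$ of $1,\ldots,n$. Write $\pi\circ\bx = (x_{\pi(1)},\ldots,x_{\pi(n)})$, let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ be the Euclidean inner product and norm, and put
\[
C = \{\br\in\R^n : r_1 \ge r_2 \ge \cdots \ge r_n\}.
\]
For a nonempty closed convex set $K$, let $\Proj_K(\bx)$ be the point of $K$ nearest to $\bx$.

\begin{tcolorbox}[boxrule=0.5pt]
Given $\by$ and $\pi$, the output $\widehat\bR(\pi)$ of the Isotonic Mechanism is the minimizer of $\|\by-\br\|^2$ subject to $\pi\circ\br\in C$. Equivalently,
\begin{equation}\label{eq:mech}
\pi\circ\widehat\bR(\pi) = \Proj_C(\pi\circ\by).
\end{equation}
\end{tcolorbox}

\subsection{Optimality}
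\label{sec:optimality}

The hypotheses are those of \cite{su2021}.

\begin{assumption}\label{ass:convex}
Scores $\br$ are worth $\util(\br)=\sum_{i=1}^n U(r_i)$ to the owner, where $U:\R\to\R$ is convex and nondecreasing.
\end{assumption}

\begin{assumption}\label{ass:author}
The owner can identify a true ranking, that is, a permutation $\pi^\star$ with $\pi^\star\circ\bR\in C$.
\end{assumption}

\begin{assumption}\label{ass:noise}
For every permutation $\rho$, the vectors $\rho\circ\bz$ and $\bz$ have the same law.
\end{assumption}

\begin{theorem}[{\cite[Theorem 1]{su2021}}]\label{thm:main}
Under Assumptions~\ref{ass:convex}--\ref{ass:noise}, every ranking $\pi$ satisfies
\[
\E\util(\widehat\bR(\pi^\star)) \ge \E\util(\widehat\bR(\pi)).
\]
\end{theorem}

\begin{remark}
As in \cite{su2021}, the statement presupposes that the expected utilities exist. They may be infinite, since the proof compares two coupled utilities for every value of the noise. Ties in $\bR$ and kinks in $U$ are allowed, and the monotonicity of $U$ is not used.
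\end{remark}

Su also states the following strict version, in the text after his theorem.

\begin{proposition}\label{prop:strict}
The inequality in Theorem~\ref{thm:main} is strict if $U$ is strictly convex, $\pi$ is not a true ranking, and both expectations are finite.
\end{proposition}

\subsection{Proof}
\label{sec:proof}

The one lemma required is the first-order condition for a nearest point.

\begin{lemma}\label{lm:move}
Let $\bp=\Proj_K(\bx)$. If $\bp+t\bd\in K$ for all small $t>0$, then $\ip{\bd}{\bp}\ge\ip{\bd}{\bx}$.
\end{lemma}

\begin{proof}
For such $t$, we have $0\le\|\bp+t\bd-\bx\|^2-\|\bp-\bx\|^2=2t\ip{\bd}{\bp-\bx}+t^2\|\bd\|^2$. Divide by $t$ and let $t\to0$.
\end{proof}

Below, $U'$ is the right derivative of $U$. By convexity, $U'$ is nondecreasing and satisfies the tangent-line bound $U(u)-U(v)\ge U'(v)(u-v)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Label the items so that $\pi^\star$ is the identity, and hence $\bR\in C$. Set
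\[
\bp=\Proj_C(\bR+\bz),\qquad \bq=\Proj_C(\pi\circ\bR+\bz).
\]
The honest report earns $\util(\bp)$. By \eqref{eq:mech} and the symmetry of $\util$, the report $\pi$ earns $\util(\Proj_C(\pi\circ\bR+\pi\circ\bz))$, which has the same law as $\util(\bq)$ by Assumption~\ref{ass:noise}. It therefore suffices to show that $\util(\bp)\ge\util(\bq)$ for each fixed $\bz$.

Let $\ba=(U'(q_1),\ldots,U'(q_n))$. Then $\ba\in C$, so $\bp+t\ba\in C$ for all $t>0$. Also $\bq-t\ba\in C$ for small $t>0$, because equal entries of $\bq$ stay equal and strict inequalities persist. The tangent-line bound, followed by Lemma~\ref{lm:move} at $\bp$ with $\bd=\ba$ and at $\bq$ with $\bd=-\ba$, gives
\begin{equation}\label{eq:chain}
\begin{aligned}
\util(\bp)-\util(\bq)
&\ge \ip{\ba}{\bp}-\ip{\ba}{\bq}\\
&\ge \ip{\ba}{\bR+\bz}-\ip{\ba}{\pi\circ\bR+\bz}\\
&= \ip{\ba}{\bR-\pi\circ\bR}\;\ge\;0.
\end{aligned}
\end{equation}
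The last step is the rearrangement inequality. To verify it, sum by parts:
\begin{equation}\label{eq:abel}
\ip{\ba}{\bR-\pi\circ\bR}=\sum_{k=1}^{n-1}(a_k-a_{k+1})\sum_{i=1}^k\bigl(R_i-R_{\pi(i)}\bigr).
\end{equation}
Every term is nonnegative, since $\ba\in C$ and $R_1,\ldots,R_k$ are the $k$ largest true scores.
\end{proof}

Strictness can be read off the same chain.

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
By exchangeability, the event $\bz\in C$ has probability at least $1/n!$, so it is enough to show that \eqref{eq:chain} is strict on this event. If $\bq\ne\bp$, strict convexity makes the first inequality strict. Otherwise $\bq=\bp=\bR+\bz$, and so $a_k>a_{k+1}$ whenever $R_k>R_{k+1}$. At least one $k$ with $R_k>R_{k+1}$ has $\{\pi(1),\ldots,\pi(k)\}\ne\{1,\ldots,k\}$, for otherwise $\pi$ would only permute tied items and would be a true ranking. The $k$th term of \eqref{eq:abel} is then positive.
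\end{proof}

\section{Extensions}
\label{sec:extensions}

The proof of Theorem~\ref{thm:main} is complete, and this section records what else the argument yields. The perturbations did not require the order to be total. For any set $S$ of index pairs, consider the cone
\begin{equation}\label{eq:cone}
K=\{\br\in\R^n: r_i\ge r_j\text{ for all }(i,j)\in S\}.
\end{equation}

\begin{proposition}\label{prop:general}
Suppose that $\ip{\ba}{\bx-\bx'}\ge0$ for all $\ba\in K$. Then, for every convex $U:\R\to\R$,
\[
\util(\Proj_K(\bx))\ge\util(\Proj_K(\bx')).
\]
\end{proposition}

\begin{proof}
Let $\bp=\Proj_K(\bx)$, $\bq=\Proj_K(\bx')$, and $a_i=U'(q_i)$. As before, $\ba$, $\bp+t\ba$, and $\bq-t\ba$ lie in $K$ for small $t>0$. Hence $\util(\bp)-\util(\bq)\ge\ip{\ba}{\bp-\bq}\ge\ip{\ba}{\bx-\bx'}\ge0$.
\end{proof}

Three of the extensions in \cite{su2021} follow from this proposition.

\medskip
\noindent{\bf Ranking in block form.}
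Fix positive integers $n_1,\ldots,n_m$ with sum $n$. The owner now reports an ordered partition $(I_1,\ldots,I_m)$ of the items with $|I_k|=n_k$. The mechanism projects $\by$ onto the set of vectors in which each item scores at least as much as every item in a later block. Call the partition true if $\bR$ belongs to this set.

\begin{theorem}[{\cite[Theorem 4]{su2021}}]\label{thm:block}
Under Assumptions~\ref{ass:convex} and~\ref{ass:noise}, a true partition maximizes expected utility among all partitions with the given block sizes.
\end{theorem}

\begin{proof}
Label the items so that $\bR\in C$ and the true blocks $B_1,\ldots,B_m$ are consecutive intervals. Let $K$ be the cone \eqref{eq:cone} that they define. Given a report $(I_1,\ldots,I_m)$, let $\pi$ map each $B_k$ increasingly onto $I_k$. By the coupling in the proof of Theorem~\ref{thm:main}, the task is to compare the utilities of $\Proj_K(\bR+\bz)$ and $\Proj_K(\pi\circ\bR+\bz)$. By Proposition~\ref{prop:general}, it suffices to show that $\ip{\ba}{\bR-\pi\circ\bR}\ge0$ for all $\ba\in K$.

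Let $\be^j$ be the indicator vector of $\{1,\ldots,j\}$ and let $\bd^j=\be^j-\pi\circ\be^j$, so that
\[
\bR-\pi\circ\bR=\sum_{j=1}^{n-1}(R_j-R_{j+1})\,\bd^j.
\]
The nonzero entries of $\bd^j$ are $+1$ and $-1$, in equal numbers. If $d^j_i=1$ and $d^j_l=-1$, then $i\le j<l$ and $\pi(l)\le j<\pi(i)$. Since $\pi$ increases on each block, $i$ lies in an earlier block than $l$, and so $a_i\ge a_l$. Thus $\ip{\ba}{\bd^j}\ge0$ for every $j$.
\end{proof}

\noindent{\bf Robustness to inconsistencies.}
Following \cite{su2021}, write $\bx\succeq\bx'$ if $\sum_{i\le k}x_i\ge\sum_{i\le k}x_i'$ for all $k$, with equality at $k=n$. Summation by parts, as in \eqref{eq:abel}, shows that such a pair satisfies the hypothesis of Proposition~\ref{prop:general} with $K=C$. If $\pi_1\circ\bR\succeq\pi_2\circ\bR$, this applies to $\pi_1\circ\bR+\bz$ and $\pi_2\circ\bR+\bz$. The coupling then shows that $\pi_1$ earns at least as much as $\pi_2$ in expectation, which is \cite[Theorem 5]{su2021}.

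\medskip
\noindent{\bf Non-separable utility functions.}
Su's order-preservation lemma now comes out as a consequence. Let $\bx\succeq\bx'$, $\bp=\Proj_C(\bx)$, and $\bq=\Proj_C(\bx')$. For each $k$, Proposition~\ref{prop:general} with $U(r)=\max\{r-p_k,0\}$ gives
\[
\sum_{i=1}^k(q_i-p_k)\le\sum_{i=1}^nU(q_i)\le\sum_{i=1}^nU(p_i)=\sum_{i=1}^k(p_i-p_k).
\]
The choice $U(r)=-r$ gives the reverse inequality for $k=n$. Hence $\bp\succeq\bq$. Both vectors are nonincreasing, so $f(\bp)\ge f(\bq)$ for every Schur-convex $f$, by definition. Such an $f$ is symmetric, so the coupling applies and honesty is optimal for these utilities too.

\section{Discussion}
\label{sec:discussion}

The chain \eqref{eq:chain} has a simple reading. Price each position in the ranking at the marginal utility it has after the false report. At these prices, the mechanism adds no value to the falsely ranked scores and removes no value from the honestly ranked ones. The coupled noise is worth the same in both cases. Higher positions carry higher prices, so the owner does best by filling them with her better items.

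The proof also shows the role of each hypothesis. Exchangeability is used only in the coupling. Convexity supplies the tangent lines and orders their slopes. The pairwise form of the constraints makes both perturbations feasible. The argument therefore does not by itself treat the threshold utilities or the soft constraints raised in \cite{su2021}. Threshold utilities lack the tangent-line bound, and under soft constraints the output need not respect the ranking, so the prices need not be ordered.

{\small
\begin{thebibliography}{99}

\bibitem{bbbb}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk.
\newblock {\em Statistical Inference Under Order Restrictions}.
\newblock Wiley, 1972.

\bibitem{barlowbrunk}
R.~E. Barlow and H.~D. Brunk.
\newblock The isotonic regression problem and its dual.
\newblock {\em Journal of the American Statistical Association}, 67:140--147, 1972.

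\bibitem{fuchs}
L.~Fuchs.
\newblock A new proof of an inequality of Hardy--Littlewood--P\'olya.
\newblock {\em Matematisk Tidsskrift B}, pages 53--54, 1947.

\bibitem{moa}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold.
\newblock {\em Inequalities: Theory of Majorization and Its Applications}.
\newblock Springer, second edition, 2011.

\bibitem{rw1982}
T.~Robertson and F.~T. Wright.
\newblock On measuring the conformity of a parameter set to a trend, with applications.
\newblock {\em The Annals of Statistics}, 10(4):1234--1245, 1982.

\bibitem{rw1983}
T.~Robertson and F.~T. Wright.
\newblock A measure of the conformity of a parameter set to a trend: The partially ordered case.
\newblock Technical report, University of Iowa, 1983. DTIC ADA131214.

\bibitem{rwd}
T.~Robertson, F.~T. Wright, and R.~L. Dykstra.
\newblock {\em Order Restricted Statistical Inference}.
\newblock Wiley, 1988.

\bibitem{su2021}
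W.~J. Su.
\newblock You are the best reviewer of your own papers: An owner-assisted scoring mechanism.
\newblock In {\em Advances in Neural Information Processing Systems}, volume~34, 2021. arXiv:2110.14802.

\bibitem{su2022}
W.~J. Su.
\newblock You are the best reviewer of your own papers: The Isotonic Mechanism.
\newblock arXiv:2206.08149, 2022.

\bibitem{wen2026}
G.~G. Wen, B.~Su, N.~Collina, Z.~Deng, and W.~Su.
\newblock Recommending best paper awards for ML/AI conferences via the Isotonic Mechanism.
\newblock arXiv:2601.15249, 2026.

\bibitem{yan2023}
Y.~Yan, W.~J. Su, and J.~Fan.
\newblock Isotonic Mechanism for exponential family estimation in machine learning peer review.
\newblock arXiv:2304.11160, 2023.

\end{thebibliography}
}

\end{document}
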